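\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Optimal Signaling is Discrete for the Vector-valued Witsenhausen Counterexample with Causal Decoder and Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the vector-valued Witsenhausen counterexample with non-causal encoder and causal decoder, the best estimation cost at power $P$ is the value of a single-letter problem whose optimal auxiliary random variables are unknown. Let $Q$ and $N$ be the variances of the state and of the noise, and let $0<P<Q$. We show that an optimizer exists and that its internal state always has a probability density function. Our main result is that the signaling is nevertheless discrete when the noise is small. If $P\ge C_0\sqrt{QN}$, where $C_0$ is an absolute constant, then in every optimizer, given the decoder's side information, the message variable reduces to an infinite constellation whose points are at least $\sqrt P/3$ apart. No amplitude constraint is imposed. In this regime no design of finite block length attains the optimal cost. If only $P\ge C(\eta)N$, the conditional mean of the internal state still lies in a set with this spacing with probability at least $1-\eta$.
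\end{abstract}

\section{Introduction}

When controllers cannot talk to each other, the plant becomes their communication channel. An action must then be cheap and must also leave the plant in a state that the next controller can recognize. Witsenhausen's counterexample \cite{W68} shows that this conflict defeats linear policies even with Gaussian variables and quadratic costs. His strategy quantizes the state. It is natural to ask whether discreteness is a property of the optimum, or only a convenient way to construct good policies.

For the scalar problem, Wu and Verd\'u \cite{WV11} proved that the optimal state map is strictly increasing and has an analytic left inverse. Lu and Li \cite{LL26} determined when it is linear, and Etesami and Touri \cite{ET26} showed that otherwise it has no closed form. The vector-valued problem with two non-causal controllers was introduced by Grover and Sahai \cite{GS10}. There, dirty paper coding \cite{C83} with a Gaussian auxiliary variable, combined with linear control, is optimal \cite{CM12}.

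With a causal decoder the situation is less clear. Oechtering and Le~Treust \cite{OL19,LO24} obtained a single-letter formula with two auxiliary variables. The \emph{message variable} $W_1$ carries information about future states, and the \emph{side information} $W_2$ is what the decoder has learned from the past. In \cite{LO21}, the starting point of this paper, they evaluated the formula and concluded that an optimal internal state cannot have a probability density function (pdf). The converse in \cite{LO21} replaces a conditional entropy by its Gaussian value, which is only an upper bound, and the journal version \cite{LO24} states the result for jointly Gaussian variables only. That version improves numerically on the Gaussian choice with a binary $W_2$ and a Gaussian $W_1$, and leaves the optimal choice open.

In this work we show where the discreteness lies. For $0<P<Q$, the optimal internal state does have a pdf. When $P\ge C_0\sqrt{QN}$, the message variable $W_1$ is discrete given $W_2$, with a uniform gap between its values. This holds exactly, at positive noise, and for every optimizer. The condition leaves out only a fraction $C_0\sqrt{N/Q}$ of the powers in $(0,Q)$. We also prove that most of the probability is discrete as soon as $P/N$ is large, uniformly in $Q$.

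Discrete optimizers are known for amplitude-constrained channels \cite{S71}, fading channels \cite{ATS01} and rate-distortion problems \cite{R94}. Those proofs study the zeros of an analytic function of a real symbol. Here a symbol is a joint law of the initial and internal states, so it ranges over an infinite-dimensional set. Our approach is to move part of the message into the side information. This costs a relative entropy and gains a relative Fisher information. Comparing the two limits the bandwidth of an optimal scheme, and we show that two nearby symbols would exceed this limit.

\section{System Model}

The states $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and the noises $Z_1^n\sim\mathcal N(0,N\mathbb I)$ are independent, with $Q,N>0$. At each stage the control $U_1$ produces the internal state and the observation
\begin{equation}\label{eq:model}
X_1=X_0+U_1,\qquad Y_1=X_1+Z_1 .
\end{equation}
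Logarithms are natural.

\begin{definition}
An $n$-stage design consists of a possibly random encoder $X_0^n\mapsto U_1^n$ and decoders $Y_1^t\mapsto U_{2,t}$, $1\le t\le n$. Its power is $\frac1n\sum_t\E U_{1,t}^2$ and its estimation cost is $\frac1n\sum_t\E(X_{1,t}-U_{2,t})^2$. A pair $(P,S)$ is achievable if it is the limit of the costs of $n$-stage designs as $n\to\infty$.
\end{definition}

\begin{definition}
A \emph{scheme} is a joint law of $(X_0,W_1,W_2,X_1)$ with $X_0\sim\mathcal N(0,Q)$ and $\E X_1^2<\infty$, where $W_1,W_2$ take values in standard Borel spaces. With $Y_1=X_1+Z_1$ and $Z_1$ independent of these variables, set
\begin{align*}
\cP&=\E(X_1-X_0)^2,\qquad \cS=\E\big(X_1-\E[X_1|W_2,Y_1]\big)^2,\\
\cR&=I(W_1,W_2;X_0)-I(W_1;Y_1|W_2).
\end{align*}
Let $S^\star(P)=\inf\{\cS:\ \cP\le P,\ \cR\le0\}$. A scheme attaining this infimum is \emph{optimal}.
\end{definition}

\begin{theorem}[{\cite{OL19}, \cite[Theorem 3]{LO24}}]\label{th:coding}
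$S^\star(P)$ is the infimum of the $S$ for which $(P,S)$ is achievable.\footnote{In \cite{LO24} the auxiliary variables are discrete or continuous and the power equals $P$. The infimum is the same. Fine quantization of $(W_1,W_2)$ raises $\cS$ and $\cR$ arbitrarily little, a little time sharing with dirty paper coding restores $\cR\le0$, and a constant offset uses up any spare power.}
\end{theorem}

For $P\ge Q$ the state can be cancelled, so we assume $0<P<Q$.

\begin{theorem}\label{th:pdf}
Let $0<P<Q$. An optimal scheme exists. In every optimal scheme, conditionally on $(W_1,W_2)$, the internal state $X_1$ is a strictly increasing function of $X_0$ and has a pdf. In particular $X_1$ has a pdf.
\end{theorem}

One can relabel $W_1$, or append independent noise to it, without changing any cost. We therefore describe it through
\[
V=\E[X_1|W_1,W_2],
\]
which is unaffected by these operations. A set is \emph{$\Delta$-separated} if any two of its points are at distance at least $\Delta$. Our main result is the following.

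\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that, if $C_0\sqrt{QN}\le P<Q$, every optimal scheme has the following properties.
\begin{enumerate}
\item For almost every $w_2$, the law of $V$ given $W_2=w_2$ has a $\sqrt P/3$-separated support $\VV(w_2)$.
\item Given $(V,W_2)$, the variable $W_1$ is independent of $(X_0,X_1,Y_1)$. Hence $W_1$ can be replaced by $V$.
\item For almost every $w_2$, the set $\VV(w_2)$ is unbounded above and below.
\item $\E(X_1-V)^2\le Ne^{-P/(20N)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:most}
For every $\eta\in(0,1)$ there is a constant $C(\eta)$ with the following property. If $C(\eta)N\le P<Q$, then for every optimal scheme there are $\sqrt P/3$-separated sets $\VV(w_2)$ with $\Prob(V\in\VV(W_2))\ge1-\eta$.
\end{theorem}

The proofs are in Sec.~\ref{sec:proofs}. The constants $C_0$ and $C(\eta)$ that they give are large, and we do not compute them.

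\begin{remark}
Under the hypothesis of Theorem~\ref{th:main}, neither a continuous $V$ nor a finite alphabet for $W_1$ is optimal. The internal state is a constellation point plus an exponentially small perturbation, and its pdf comes from this perturbation.
\end{remark}

\section{Memoryless and Finite-length Strategies}

Theorem~\ref{th:main} also settles, in its regime, whether block coding is needed.

\begin{corollary}
Let $C_0\sqrt{QN}\le P<Q$. No time sharing of memoryless policies, linear or not, and no $n$-stage design has power at most $P$ and estimation cost at most $S^\star(P)$.
\end{corollary}

\begin{proof}
Time sharing is a scheme with constant $W_1$ and with $W_2$ independent of $X_0$. Then $\VV(w_2)$ is a single point, contrary to Theorem~\ref{th:main}.

Given an $n$-stage design with these costs, take an independent uniform time $T$. Use the variables of stage $T$, with $W_1=X_{0,T+1}^n$ and $W_2=(T,Y_1^{T-1})$. The Csisz\'ar sum identity \cite{EK11} gives $\cR=0$, so this scheme is optimal. On the event $T=1$, the pair $(W_1,W_2)$ is independent of $X_0$. By Lemma~\ref{lem:gibbs} below, the conditional law of $X_0$ determines that of $X_1$. Thus $V$ is constant on this event, which is again a contradiction.
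\end{proof}

\subsection*{Discussion}

Suppose that a little information about a bounded function $\theta(W_1)$ is added to $W_2$, and put $q(y)=\E[\theta(W_1)|Y_1=y,W_2]$. To leading order, the loss in the information constraint is proportional to the variance of $q(Y_1)$. The gain in estimation is proportional to the mean square of $q'(Y_1)$. For $N=1$, optimality therefore forces
\begin{equation}\label{eq:band}
\E[q'(Y_1)^2|W_2]\le\tfrac\beta2\Var(q(Y_1)|W_2),
\end{equation}
where $\beta$ is the multiplier of the information constraint. Lemma~\ref{lem:dual} proves this for all $0<P<Q$.

Consider a jointly Gaussian scheme with $I(W_1;Y_1|W_2)>0$. Truncated Hermite polynomials of $V$ give functions $q$ converging to Hermite polynomials of $Y_1$. In degree $n$, \eqref{eq:band} then reads $n\le\frac\beta2\Var(Y_1|W_2)$, which fails for large $n$. So such a scheme is never optimal. Hermite perturbations were used to beat Gaussian codes in \cite{AZ12}.

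Inequality \eqref{eq:band} alone does not imply discreteness, since band-limited functions come in continuous families. We need two more facts. First, splitting a symbol of $W_1$ is profitable unless the symbol confines $X_1$ to a window of width $O(\sqrt N)$, up to Gaussian tails. Second, the difference of two nearby symbols is confined in the same way, however small it is. This is incompatible with \eqref{eq:band} when $\beta$ is small.

\section{Conclusion}

For $C_0\sqrt{QN}\le P<Q$, every optimal scheme with causal decoder signals with an infinite, uniformly separated constellation, although the state and the noise are Gaussian and the costs are quadratic. The intuition of \cite{LO21} that continuous random variables are not optimal is thus correct for the message variable, while the internal state has a pdf. We have not determined the positions of the points or the law of $W_2$. It also remains open whether $\eta=0$ is possible in Theorem~\ref{th:most}, and whether discreteness persists when $P$ is of order $N$ or smaller.

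\section{Proofs}\label{sec:proofs}

By scaling we take $N=1$. We write $Y,Z,U$ for $Y_1,Z_1,U_1$, and $W=(W_1,W_2)$. The densities of $X_0$ and $Z$ are $\gamma$ and $\varphi$. The letters $c,C$ denote positive absolute constants that may change from line to line, and ``$P$ large'' means larger than an absolute constant. We often use the variational inequality
\begin{equation}\label{eq:DV}
D(\bar\mu\|\mu)\ge\E_{\bar\mu}\zeta-\log\E_\mu e^{\zeta}.
\end{equation}
If $\E X_1^2<\infty$, the density $p$ of $Y$ and the estimator $g(y)=\E[X_1|Y=y]$ satisfy
\begin{equation}\label{eq:basic}
g(y)=y+\frac{p'(y)}{p(y)},\qquad g'(y)=\Var(X_1|Y=y),\qquad p(y)\ge c\,e^{-\E(y-X_1)^2/2}.
\end{equation}
In particular $(-\log p)''\le1$. The weight $\varphi(y-X_1)$ decreases in $(y-X_1)^2$, so $\E[(y-X_1)^2|Y=y]\le\E(y-X_1)^2$. Hence $g$ grows at most linearly, and $g'$ and $|\log p|$ at most quadratically.

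\subsection{Proof of Theorem \ref{th:pdf}}

We call the conditional law $\pi$ of $(X_0,X_1)$ given $W$ a \emph{component}. Its $X_0$-marginal is $\pi_0$ and its $Y$-density is $r_\pi$. We call the conditional law $m$ of $\pi$ given $W_2$ a \emph{branch}. Its $Y$-density is $p_m=\int r_\pi\,dm$, and $\mmse(m)$ is the minimum mean square error of $X_1$ given $Y$ under $m$. Then
\[
\cS=\E\,\mmse(m),\qquad \cR=\E\big[D(\pi_0\|\gamma)+h(r_\pi)-h(p_m)\big].
\]
So all three costs depend only on the law of $m$. Conversely, a law of $m$ with average $X_0$-marginal $\gamma$ and finite second moments defines a scheme with $W_2=m$ and $W_1=\pi$.

Give the spaces of components, branches and laws of branches their successive $1$-Wasserstein metrics. If a function has compact sublevel sets and dominates the squared distance to a point, then its integral has the same two properties on the Wasserstein space. Applying this three times to $x_0^2+x_1^2$ shows that the schemes with $\cP\le P$ form a compact set.

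Relative entropy is lower semicontinuous. The mmse is bounded by $1$ and weakly continuous in the law of $X_1$ \cite{WV12}. The entropy $h(Y)$ lies between $h(Z)$ and $C+\E|X_1|$. It is continuous in the $1$-Wasserstein metric, because the densities are uniformly bounded and converge pointwise, while first moments control the tails. Thus $\cS$ and $\cR$ are lower semicontinuous, and an optimal scheme exists.

\begin{lemma}\label{lem:mult}
There are $\alpha,\beta>0$ such that every optimal scheme minimizes $\cS+\alpha\cP+\beta\cR$ among all schemes, and the minimum is positive. Moreover,
\[
\tau:=\frac{\beta}{2\alpha}\ge\frac P2,\qquad\text{and}\qquad S^\star(P)+\frac\beta2\le CPe^{-P/8}\ \text{ for $P$ large}.
\]
\end{lemma}

From now on fix an optimal scheme. For $w=(w_1,w_2)$, let $r_w$ and $p_{w_2}$ be the conditional densities of $Y$, and let $g_{w_2}(y)=\E[X_1|Y=y,W_2=w_2]$. Define
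\begin{align*}
\chi_w(a)&=\E\Big[\frac1\beta\big(a-g_{w_2}(a+Z)\big)^2-\log\frac{r_w}{p_{w_2}}(a+Z)\Big],&
G_w(a)&=\frac{a^2}{2\tau}+\chi_w(a),\\
u_w(x)&=\sup_a\Big\{\frac{xa}\tau-G_w(a)\Big\},&
B_w(x,a)&=G_w(a)-\frac{xa}\tau+u_w(x)\ge0,\\
\Xi(x)&=\int e^{u_w(x)}\,dP_W(w),&
\Psi&=\log(\Xi/\gamma).
\end{align*}
For almost every $w$, the function $\chi_w$ is smooth and grows at most quadratically. The functions $u_w$ and $\log\Xi$ are convex, so $\Psi(x)-x^2/(2Q)$ is convex. Put $j(x)=x^2/(2\tau)-\log\Xi(x)$. The next lemma is the analogue of the optimality condition of rate-distortion theory \cite{B72}.

\begin{lemma}\label{lem:gibbs}
The function $\Xi$ is finite, and $\beta\,\E j(X_0)$ equals the minimum in Lemma~\ref{lem:mult}. For almost every $w$, the density of $X_0$ given $W=w$ is $e^{u_w-\Psi}$, and $X_1=f_w(X_0)$ with $f_w=\tau u_w'$. Moreover $B_w(x,f_w(x\pm))=0$ for all $x$.
\end{lemma}

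We conclude as in the scalar case \cite{WV11}. Since $f_w(x)$ minimizes $B_w(x,\cdot)$, we have $x=\tau G_w'(f_w(x))$. So $f_w$ is strictly increasing. If $E$ is a Lebesgue null set, then $X_1\in E$ forces $X_0$ into the null set $\tau G_w'(E)$. Hence $X_1$ has a conditional pdf. \qed

\subsection{Proof of Theorems \ref{th:main} and \ref{th:most}}

Introduce the log-concave densities
\[
\nu_a(x)=e^{xa/\tau-\Psi(x)-\Lambda(a)},\qquad \Lambda(a)=\log\int e^{xa/\tau-\Psi(x)}dx .
\]
A \emph{trial} is a law of $(X_0,W_1,X_1)$ in which the marginal of $X_0$ is arbitrary, $\E X_1^2<\infty$, $X_0$ has conditional densities $\pi_0(\cdot|W_1)$, and
\[
\Phi=\frac{X_1^2}{2\tau}-\frac{X_0X_1}\tau+\Psi(X_0)+\log\pi_0(X_0|W_1)
\]
is integrable. Its value is $\LL=\E\Phi+\mmse(X_1|Y)/\beta-I(W_1;Y)$. For example, $\nu_a\otimes\delta_a$ with constant $W_1$ has value $a^2/(2\tau)-\Lambda(a)$.

When a branch and a component are fixed, we drop the indices and write
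\[
L=-\log p,\qquad \|s\|^2=\int s^2/p .
\]

\begin{lemma}\label{lem:dual}
Every trial has $\LL\ge0$. In particular $\Lambda(a)\le a^2/(2\tau)$. Almost every branch $m$ is a trial with $\LL=0$ and has the following properties.

(a) It gives full mass to a set of components, called \emph{regular}, which have the form in Lemma~\ref{lem:gibbs} and satisfy
\begin{equation}\label{eq:split}
D(\bar r\|r)\le D(\bar\pi_0\|\pi_0)+\E_{\bar\pi}B(X_0,X_1)
\end{equation}
for every law $\bar\pi$ of $(X_0,X_1)$ with $\E_{\bar\pi}X_1^2<\infty$, where $\bar r=r_{\bar\pi}$. Equality holds if $\bar\pi$ is also a regular component of $m$.

(b) For bounded measurable $\theta$, the function $s=\int\theta(\pi)r_\pi\,dm$ satisfies
\begin{equation}\label{eq:bern}
\|s'+L's\|^2\le\tfrac\beta2\|s\|^2 .
\end{equation}
\end{lemma}

Fix $K=1000$ and $M=100K^2$.

\begin{definition}
A regular component is \emph{localized} if there is a pair $(x^\ast,a^\ast)$ such that $|f(x^\ast+\tau\xi)-a^\ast|\le K(1+|\xi|)$ for all $\xi$, and the density of $(X_0-x^\ast)/\tau$ is at most $e^{-M\xi^2}$ for $|\xi|\ge1$.

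A pair $(x^\ast,a^\ast)$ is a \emph{$(\delta,\kappa)$-anchor} of a regular component if $B(x^\ast,a^\ast)=0$ and the variable $\xi=(X-x^\ast)/\tau$, with $X\sim\nu_{a^\ast}$, satisfies
\[
\Prob(\xi>0)\ge\delta,\qquad \Prob(\xi<0)\ge\delta,\qquad \E e^{\xi^2/\kappa^2}\le2 .
\]
\end{definition}

The set of localized components is a projection of a Borel set, so it is measurable once measures are completed. A localized component with mean $V=\E_\pi X_1$ satisfies $|V-a^\ast|\le C$ and
\begin{equation}\label{eq:tails}
\E_\pi e^{10(X_1-V)^2}\le C,\qquad c\,e^{-(y-V)^2/2}\le r(y)\le Ce^{-0.45(y-V)^2}.
\end{equation}

\begin{lemma}\label{lem:loc}
For every $\delta>0$ there is $\kappa(\delta)>0$ such that every regular component with a $(\delta,\kappa(\delta))$-anchor is localized.
\end{lemma}

\begin{lemma}\label{lem:anchor}
(a) There is an absolute $c_1>0$ such that, if $Q\le c_1\tau^2$, every regular component is localized.

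(b) If $P\ge C(\eta)$, the component is localized with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}\label{lem:sep}
Let $P$ be large. For almost every branch $m$, after an $m$-null set is removed, any two distinct localized components have means at distance at least $\sqrt P/3$.
\end{lemma}

Lemmas \ref{lem:anchor}(b) and \ref{lem:sep} prove Theorem~\ref{th:most}.

Now let $C_0\sqrt Q\le P<Q$. Then $P\ge C_0^2$ and $Q/\tau^2\le4/C_0^2$. For $C_0$ large, Lemmas \ref{lem:anchor}(a) and \ref{lem:sep} give item 1 of Theorem~\ref{th:main}. They also show that the component is a function of $(V,W_2)$, which is item 2.

For item 3 we insert a distant mass point, a test also used in \cite{LL26}. Suppose that the means in a branch $m$ are bounded above. Let $a\to\infty$ and $\varepsilon=e^{-a^2/100}$. Form a trial by mixing $m$ with a new symbol $\nu_a\otimes\delta_a$ of probability $\varepsilon$, and let $T$ be the indicator of this symbol. Since $m$ has value zero,
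\begin{equation}\label{eq:far}
0\le\varepsilon\Big(\frac{a^2}{2\tau}-\Lambda(a)\Big)+\frac{\mmse(X_1|Y)-(1-\varepsilon)\mmse(m)}\beta-I(T;Y).
\end{equation}
By \eqref{eq:tails}, $p(y)\le e^{-0.44y^2}$ for large $y$. Use the estimate $a$ if $Y>a/2$, and $g(Y)$ otherwise. The numerator in \eqref{eq:far} is then at most
\[
2\,\E_m\big[(Y-a)^2+Z^2;\,Y>\tfrac a2\big]+\varepsilon\,\E\big[(a-g(a+Z))^2;\,Z\le-\tfrac a2\big]=o(\varepsilon),
\]
where the term with $Z^2$ is bounded by Cauchy--Schwarz. The event $Y>a/2$ has probability at most $2\varepsilon$ in the trial. Data processing therefore gives
\[
I(T;Y)\ge\varepsilon D(P_{Y|T=1}\|P_Y)\ge\varepsilon\big(a^2/100-O(1)\big).
\]
By convexity $-\Lambda(a)\le O(a)$. So \eqref{eq:far} fails when $\tau>50$. The same argument applies if the means are bounded below.

For item 4, let $A,A'$ be independent copies of $X_1$ under a localized component. Since $r\le1$,
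\[
\mmse_\pi(X_1|Y)=\frac12\E\Big[(A-A')^2\!\int\frac{\varphi(y-A)\varphi(y-A')}{r(y)}dy\Big]\ge c\,\E\big[(A-A')^2e^{-(A-A')^2/4}\big].
\]
Cauchy--Schwarz and \eqref{eq:tails} give $(\Var_\pi X_1)^2\le C\mmse_\pi(X_1|Y)$. The average of the last quantity over components is at most $S^\star(P)$. Hence $\E(X_1-V)^2\le C\sqrt{S^\star(P)}\le e^{-P/20}$ for $P$ large. \qed

\subsection{Proof of Lemma \ref{lem:mult}}

The infimum of $\cS$ under $\cP\le P'$ and $\cR\le R'$ is nonincreasing in $P'$ and $R'$, and convex by time sharing. It is finite near $(P,0)$, because dirty paper coding \cite{C83} has $\cR=-\frac12\log(1+\cP)$. A subgradient at $(P,0)$ gives $\alpha,\beta\ge0$ such that every scheme with $\cR<\infty$ satisfies
\begin{equation}\label{eq:subgrad}
\cS\ge S^\star(P)-\alpha(\cP-P)-\beta\cR .
\end{equation}
An optimal scheme gives equality and has $\alpha(\cP-P)=0$.

If an optimal scheme had $\cS=0$, then $X_1$ would be a function of $W_2$, since $\varphi>0$. Then $I(W_1;Y|W_2)=0$, so $W$ would be independent of $X_0$ and $\cP\ge Q$. Hence $S^\star(P)>0$. Applying \eqref{eq:subgrad} to $X_1=0$ with constant $W$ gives $\alpha>0$. Thus optimal schemes have $\cP=P$.

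Take an optimal scheme and $0<\varepsilon<1$. Let $T=\varepsilon U+Z'$, where $Z'\sim\mathcal N(0,\varepsilon(1-\varepsilon)P)$ is independent of everything else. Replace $X_1$ by $X_1-T$ and $W_2$ by $(W_2,T)$. The power becomes $(1-\varepsilon)P$ and $\cS$ does not increase. By the chain rule, $\cR$ increases by at most
\[
I(T;X_0|W)+I(T;Y|W_2)\le2I(T;U)\le-\log(1-\varepsilon).
\]
So \eqref{eq:subgrad} gives $\alpha\varepsilon P\le-\beta\log(1-\varepsilon)$. Letting $\varepsilon\to0$, we get $\beta\ge\alpha P$.

Finally let $W_2$ be constant and $W_1=X_1=\sqrt P\,(\lfloor X_0/\sqrt P\rfloor+T')$, where $T'$ is an independent fair bit. Then $\cP\le P$. Let $J$ be the integer nearest to $Z/\sqrt P$. Rounding $Y$ to the lattice shows that, for $P$ large,
\[
\cS\le P\,\E J^2\le CPe^{-P/8},\qquad \cR=H(X_1|Y)-\log2\le H(J)-\log2\le-\tfrac12 .
\]
Insert this in \eqref{eq:subgrad}. \qed

\subsection{Proof of Lemma \ref{lem:gibbs}}

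Consider another law of $(X_0,W,X_1)$ on the same alphabets, marked with a bar, under which $(X_0,W)$ has density $\bar q$ with respect to $\gamma\otimes P_W$. We allow any marginal for $X_0$. Whenever the terms on the right are integrable,
\begin{equation}\label{eq:compare}
\frac{\bar\cS}\beta+\frac{\bar\cP}{2\tau}+\bar\E D(\bar\pi_0\|\gamma)-\bar I(W_1;Y|W_2)
\le\bar\E\Big[\frac{(X_1-X_0)^2}{2\tau}+\chi_W(X_1)+\log\bar q(X_0,W)\Big].
\end{equation}
Indeed, $\bar\cS\le\bar\E(X_1-g_{W_2}(Y))^2$ and $\bar\E\log\bar q=\bar\E D(\bar\pi_0\|\gamma)+D(\bar P_W\|P_W)$. Also $r_w(y)/p_{w_2}(y)$ is a probability density in $w_1$ with respect to $P_{W_1|W_2}$, so
\[
\bar\E\log\frac{r_W}{p_{W_2}}(Y)\le\bar I(W_1;Y|W_2)+D(\bar P_W\|P_W).
\]
For a scheme, the left side of \eqref{eq:compare} is $(\bar\cS+\alpha\bar\cP+\beta\bar\cR)/\beta$. For the optimal scheme, with density $q$, equality holds. Let $j_0(x)$ be the conditional mean of its bracket given $X_0=x$.

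Define $u_w^n$ by restricting the supremum in $u_w$ to $|a|\le n$. Let $E_{n,l}$ be the set of $w$ for which the two terms in the definition of $\chi_w(a)$ have absolute mean at most $l$ for all $|a|\le n$. For $l$ large, put $\Xi_{n,l}(x)=\int_{E_{n,l}}e^{u_w^n(x)}dP_W>0$. For $x$ in an arbitrary bounded Borel set, change the scheme as follows: draw $W$ with density $\mathbf 1_{E_{n,l}}e^{u_w^n(x)}/\Xi_{n,l}(x)$, and let $X_1$ be the smallest maximizer in $u^n_W(x)$. For these $x$ the bracket equals $x^2/(2\tau)-\log\Xi_{n,l}(x)$. By optimality, this is at least $j_0(x)$ almost everywhere.

Letting $l\to\infty$ and then $n\to\infty$ gives $j_0\le j$ almost everywhere. So $\Xi$ is finite almost everywhere, and everywhere by convexity. On the other hand,
\[
j_0(x)-j(x)=\E[B_W(x,X_1)|X_0=x]+D\big(q(x,\cdot)P_W\,\big\|\,e^{u_{\cdot}(x)}P_W/\Xi(x)\big).
\]
Both terms are nonnegative, so both vanish. This gives $j_0=j$ and the conditional density $e^{u_w-\Psi}$. It also gives $B_W(X_0,X_1)=0$, whence $X_1=\tau u_W'(X_0)$. The last assertion follows from the continuity of $B_w$. \qed

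\subsection{Proof of Lemma \ref{lem:dual}}

First take a trial whose $X_0$-density $\mu$ has bounded support and bounded ratio $\mu/\gamma$. Build a scheme as follows. With probability $\varepsilon$, use the trial and give $W_2$ a new value. Otherwise draw $X_0$ from $(\gamma-\varepsilon\mu)/(1-\varepsilon)$ and use the optimal conditional law of $(W,X_1)$ given $X_0$. We have
\[
\Phi=\frac{(X_1-X_0)^2}{2\tau}+\log\frac{\pi_0(X_0|W_1)}{\gamma(X_0)}-j(X_0).
\]
By \eqref{eq:compare}, the new value of $(\cS+\alpha\cP+\beta\cR)/\beta$ is therefore at most
\[
\varepsilon\Big(\LL+\int\mu j\Big)+\int(\gamma-\varepsilon\mu)\Big(j+\log\frac{\gamma-\varepsilon\mu}{(1-\varepsilon)\gamma}\Big)=\int\gamma j+\varepsilon\LL+O(\varepsilon^2).
\]
Hence $\LL\ge0$.

For a general trial, condition on $E_n=\{|X_0|\le n,\ \mu(X_0)\le n\gamma(X_0)\}$. This replaces $\Phi$ by $\Phi-\log\Prob(E_n|W_1)$, whose conditional mean tends to $\E\Phi$. The mmse is multiplied by at most $1/\Prob(E_n)$, and mutual information is lower semicontinuous. So $\LL\ge0$ again.

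For a component of the optimal scheme, Lemma~\ref{lem:gibbs} gives $\Phi=-\chi(X_1)$. Thus almost every branch $m$ is a trial, and the quantity
\[
\sigma(\bar\pi)=\E_{\bar\pi}\big[\Phi+(X_1-g(Y))^2/\beta\big]-D(\bar r\|p)
\]
vanishes on $m$-almost all components. We call these regular. For a trial that is a mixture $\bar m$ of laws $\bar\pi$, with $Y$-density $\bar p$, we have
\begin{equation}\label{eq:exact}
\LL=\int\sigma\,d\bar m+D(\bar p\|p)-\frac1\beta\int\bar p\,\Big[\Big(\log\frac{\bar p}p\Big)'\Big]^2 .
\end{equation}
Here we used the known fact that the excess error of a mismatched estimator is a relative Fisher information \cite{V10}, which follows from \eqref{eq:basic}. In particular $m$ has value zero.

(a) We may assume that the right side of \eqref{eq:split} is finite. Under $\bar\pi$ we have $\Phi=B+\log(\bar\pi_0/\pi_0)-\chi(X_1)$, which is integrable. Consequently
\[
\sigma(\bar\pi)=\E_{\bar\pi}B+D(\bar\pi_0\|\pi_0)-D(\bar r\|r).
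\]
Apply \eqref{eq:exact} to $\bar m=(1-\varepsilon)m+\varepsilon\delta_{\bar\pi}$. Since $D(\bar r\|p)<\infty$, convexity and dominated convergence give $D(\bar p\|p)=o(\varepsilon)$. Hence $\sigma(\bar\pi)\ge0$.

(b) Subtracting the mean of $\theta$ leaves the left side of \eqref{eq:bern} unchanged and does not increase the right side. So let $\int\theta\,dm=0$ and take $\bar m=(1+\varepsilon\theta)m$. Then $\bar p=p(1+\varepsilon q)$, where $q=s/p$ is bounded, and \eqref{eq:exact} gives
\[
\varepsilon^2\int\frac{p\,q'^2}{1+\varepsilon q}\le\beta D(\bar p\|p)=\frac{\beta\varepsilon^2}2\int pq^2+O(\varepsilon^3).
\]
Let $\varepsilon\to0$ and use $pq'=s'+L's$. \qed

\subsection{Proof of Lemma \ref{lem:loc}}

Use the coordinate $\xi=(x-x^\ast)/\tau$ and measure internal states from $a^\ast$. Replace $u$ by $u(x^\ast+\tau\xi)-u(x^\ast)-a^\ast\xi$, and change $G$ so that $B$ keeps its values and reads $B(\xi,a)=G(a)-\xi a+u(\xi)$. Let $\nu$ be the density of $\xi$ in the definition of an anchor. Then, for a constant $\rho\le1$,
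\[
\pi_0=\rho\,\nu e^{u},\qquad f=u',\qquad 0\le u(\xi)\le\xi f(\xi),\qquad f(0-)\le0\le f(0+).
\]
By convexity, for all real $\lambda$,
\begin{equation}\label{eq:shiftB}
B(\xi,f(\xi+\lambda))\le\lambda\big(f(\xi+\lambda)-f(\xi)\big).
\end{equation}
Throughout, $\kappa$ is small. For every $y$ and every Borel set $E$, Cauchy--Schwarz gives
\begin{equation}\label{eq:est}
\int_E\nu e^{u-(f-y)^2/8}\le\int_E\nu e^{\xi y+2\xi^2}\le2\,\nu(E)^{1/2}e^{\kappa^2y^2}.
\end{equation}
The density $\nu$ is log-concave with second moment at most $\kappa^2$. So its modes are $O(\kappa)$, and its distribution function $F_\nu$ satisfies \cite[Prop.~4.1]{B99}
\begin{equation}\label{eq:iso}
\nu\ge(c/\kappa)\min(F_\nu,1-F_\nu).
\end{equation}

\emph{Step 1: $f$ can rise only where $\nu$ is small.} Let $\xi_1\le\xi_2$, $a_1=f(\xi_1-)$ and $a_2=f(\xi_2+)$. Assume that $\Delta=a_2-a_1\ge1$, and put $y=(a_1+a_2)/2$. We claim that
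\begin{equation}\label{eq:cut}
\min_{[\xi_1,\xi_2]}\nu\le14\Delta e^{\kappa^2y^2},\qquad\text{and}\qquad
\nu(\xi_1)\le14\Delta e^{\kappa^2y^2-\Delta^2/11}\ \text{ if }\xi_1=\xi_2 .
\end{equation}
Let $\zeta(a)=\Prob(a+Z>y)$ and $b=\zeta(a_2)-\zeta(a_1)$. Then $b^2\ge1/7$. For small $t>0$ put $\lambda=tb/(2\Delta)$. On $[\xi_1-\lambda,\xi_2]$, let $\bar f(\xi)$ be whichever of $f(\xi)$ and $f(\xi+\lambda)$ gives the larger value of
\[
\psi(\xi)=t\,\zeta(\bar f(\xi))-B(\xi,\bar f(\xi)).
\]
Elsewhere let $\bar f=f$. Apply \eqref{eq:split} with $\bar\pi_0\propto\pi_0e^\psi$ and $X_1=\bar f(\xi)$, and then apply \eqref{eq:DV}. This gives
\[
\log\E_\pi e^\psi=\E_{\bar\pi}\psi-D(\bar\pi_0\|\pi_0)\le t\,\Prob_{\bar\pi}(Y>y)-D(\bar r\|r)\le\log\E_\pi e^{t\mathbf 1\{Y>y\}} .
\]
By \eqref{eq:shiftB}, the integral of the nonnegative function $\psi-t\zeta(f)$ over $[\xi_1-\lambda,\xi_2]$ is at least $t\lambda b-\lambda^2\Delta+o(t^2)$. Therefore
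\begin{align*}
\E_\pi e^\psi-\E_\pi e^{t\zeta(X_1)}&\ge\frac{t^2b^2}{4\Delta}\min_{[\xi_1,\xi_2]}\pi_0+o(t^2),\\
\E_\pi e^{t\mathbf 1\{Y>y\}}-\E_\pi e^{t\zeta(X_1)}&=\frac{t^2}2\E_\pi[\zeta(1-\zeta)(X_1)]+o(t^2).
\end{align*}
Since $\zeta(1-\zeta)(a)\le\frac12e^{-(a-y)^2/2}$ and $u\ge0$, we obtain
\[
\min_{[\xi_1,\xi_2]}\nu\le7\Delta\int\nu e^{u-(f-y)^2/2}.
\]
Now \eqref{eq:est} gives \eqref{eq:cut}. For the second bound we also use $|f-y|\ge\Delta/2$.

\emph{Step 2: a large value of $f$ needs mass.} Suppose that $f(\xi+)\ge K(1+\xi)$ for some $\xi\ge0$. Let $\hat\xi$ be the smallest such point and put $a=f(\hat\xi+)\ge K$. Then $G(a)=\hat\xi a-u(\hat\xi)\le\hat\xi a$. Apply \eqref{eq:split} to $\bar\pi=\nu\otimes\delta_a$:
\[
D(\varphi(\cdot-a)\|r)\le G(a)-a\,\E_\nu\xi-\log\rho\le a^2/K-\log\rho .
\]
Bound the left side by \eqref{eq:DV} with the function $-(Y-a)^2/2$. Then split the integral according to whether $f>a/2$, and use \eqref{eq:est}:
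\[
e^{-a^2/K}\le2\int\nu e^{u-(f-a)^2/4}\le4e^{\kappa^2a^2}\Big(e^{-a^2/32}+\nu(f>a/2)^{1/2}\Big).
\]
For $\kappa^2\le1/(4K)$ this implies $\nu(f>a/2)\ge e^{-3a^2/K}$. Let $\xi_0=\inf\{\xi:f(\xi)>a/2\}$, which lies in $[0,\hat\xi]$. The tail bound $\nu(\xi>\xi_0)\le2e^{-\xi_0^2/\kappa^2}$ and \eqref{eq:iso} give
\begin{equation}\label{eq:lower}
\xi_0\le\kappa a,\qquad \min_{[0,\xi_0]}\nu\ge\frac{c\,\delta}\kappa e^{-3a^2/K}.
\end{equation}

\emph{Step 3: contradiction.} Suppose first that $a\ge8K$. For $\kappa\le1/(8K)$, the choice of $\hat\xi$ gives $f(\xi_0-)\le K(1+\xi_0)\le a/4$. So $f$ jumps at $\xi_0$ by $\Delta\ge a/4$, and the midpoint satisfies $|y|\le(a+\Delta)/2\le3\Delta$. By \eqref{eq:cut}, $\nu(\xi_0)\le Ce^{-\Delta^2/12}\le Ce^{-a^2/192}$. Since $3/K<1/192$, this contradicts \eqref{eq:lower} for small $\kappa$.

Suppose now that $a<8K$. If $f(0-)\ge-1$, apply \eqref{eq:cut} to $[0,\xi_0]$, where $1\le\Delta\le a+1$ and $|y|\le a$. Otherwise apply it to the jump at $0$, where $\Delta\ge1$ and $|y|\le\Delta/2$. In both cases $\min_{[0,\xi_0]}\nu\le C$, which again contradicts \eqref{eq:lower}.

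The same argument applies for $\xi\le0$, so $|f(\xi)|\le K(1+|\xi|)$ everywhere. Finally, $\nu$ is monotone on each side of $[-\frac12,\frac12]$, so its tail bound gives $\nu(\xi)\le4e^{-\xi^2/(4\kappa^2)}$ for $|\xi|\ge1$. For such $\xi$ and small $\kappa$, we get $\pi_0(\xi)\le\nu(\xi)e^{2K\xi^2}\le e^{-M\xi^2}$. \qed

\subsection{Proof of Lemma \ref{lem:anchor}}

(a) Inequality \eqref{eq:split} with $\bar\pi=\nu_a\otimes\delta_a$ reads $D(\varphi(\cdot-a)\|r)\le G(a)-\Lambda(a)$. The left side tends to infinity with $|a|$, so $G-\Lambda$ has a minimizer $a^\ast$. Let $x^\ast=\tau\Lambda'(a^\ast)$, which is the mean of $\nu_{a^\ast}$. Convexity of $\Lambda$ gives $G(a)-G(a^\ast)\ge x^\ast(a-a^\ast)/\tau$, that is, $B(x^\ast,a^\ast)=0$.

A log-concave law has mass at least $1/e$ on each side of its mean \cite[Lemma 5.4]{LV07}. By the Brascamp--Lieb inequality \cite{BL76}, every $\nu_a$ has variance at most $Q$, so $\Lambda''\le Q/\tau^2$. Hence $\E e^{b\xi}\le e^{Qb^2/(2\tau^2)}$ for all $b$, and $(x^\ast,a^\ast)$ is a $(1/e,\sqrt{3Q}/\tau)$-anchor. Apply Lemma~\ref{lem:loc}.

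(b) By (a) we may assume $Q>c_1\tau^2$. We show that the random pair $(X_0,X_1)$ is itself an anchor with high probability. It satisfies $B_W(X_0,X_1)=0$. Fix a large $H$, and let $\tau\ge P/2$ be large in terms of $H$. Constants $c_H,C_H$ depend only on $H$.

Differentiating $\Xi$ and using Lemma~\ref{lem:gibbs}, we get almost everywhere
\[
k(x):=\tau\Psi'(x)-x=\E[U|X_0=x]+\tau x/Q .
\]
Thus $\E k(X_0)^2\le(\sqrt P+c_1^{-1/2})^2\le4\tau$. The function $A(x)=\Psi(x)-x^2/(2\tau)=-\log\gamma(x)-j(x)$ has derivative $k/\tau$. Since $\E j(X_0)>0$, we have $\E A(X_0)\le h(X_0)$. The Gaussian Poincar\'e inequality gives $\Var A(X_0)\le4Q/\tau$.

Put $\bar z=\sqrt Q/H$, and call $z=\pm2^iH\sqrt\tau$, with $i\ge0$ and $|z|\le\bar z$, a grid point. The total variation distance between the laws of $X_0+z$ and $X_0$ is at most $|z|/\sqrt Q$. Therefore
\[
\Prob\big(|k(X_0+z)|>|z|/4\big)\le64\tau/z^2+|z|/\sqrt Q .
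\]
Sum over the grid and apply Chebyshev's inequality to $U$ and $A(X_0)$. With probability at least $1-C/H$,
\begin{equation}\label{eq:good}
|U|\le H\sqrt\tau/4,\qquad A(X_0)\le2H\sqrt Q,\qquad |k(X_0+z)|\le|z|/4\ \text{ at all grid points}.
\end{equation}
Fix such a realization. Then $\nu_{X_1}(X_0+z)\propto e^{-\psi(z)}$, where $\psi$ is convex, $\psi(0)=0$ and $\tau\psi'(z)=z+k(X_0+z)-U$. At grid points $\tau\psi'(z)/z\in[\frac12,\frac32]$. Since $\psi'$ is monotone, it follows that:
\begin{itemize}
\item $|\psi(z)|\le3H^2/2$ for $|z|\le H\sqrt\tau$;
\item $\psi(z)\ge z^2/(8\tau)-CH^2$ for $|z|\le\bar z$;
\item for $|z|\ge\bar z$, $\psi$ increases outward with slope at least $\bar z/(4\tau)$.
\end{itemize}
So the integral of $e^{-\psi}$ over each half-line is at least $c_H\sqrt\tau$, and
\[
\int e^{bz/\tau-\psi(z)}dz\le C_H\sqrt\tau\,e^{2b^2/\tau}\qquad\text{for }|b|\le\bar z/8 .
\]
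Consequently $\xi=z/\tau$ takes each sign with probability at least some $\delta_H>0$, and $\nu_{X_1}(X_0)\le C_H$. Also, for $|b|\le\bar z/8$,
\begin{equation}\label{eq:mgf}
\log\E e^{b\xi}\le C_H(1+b^2/\tau).
\end{equation}
For $|b|>\bar z/8$ we use $\Lambda(a)\le a^2/(2\tau)$:
\[
\log\E e^{b\xi}=\Lambda(X_1+b)-\Lambda(X_1)-\frac{bX_0}\tau\le\frac{(b+U)^2}{2\tau}+A(X_0)+\log\nu_{X_1}(X_0).
\]
In this range $\sqrt Q\le64H^2b^2/\sqrt Q\le C_Hb^2/\tau$. By \eqref{eq:good}, inequality \eqref{eq:mgf} thus holds for all $b$.

The Chernoff bound now gives $\Prob(|\xi|>t)\le C_He^{-c_H\tau t^2}$. Hence $\E e^{\xi^2/\kappa(\delta_H)^2}\le2$ for $\tau$ large. Choose $H$ with $C/H\le\eta$ and apply Lemma~\ref{lem:loc}. \qed

\subsection{Proof of Lemma \ref{lem:sep}}

Restrict $m$ to localized components, and map each component to its law of $X_1$ in the $1$-Wasserstein space. Discard the null set of components that fall outside the support of the image measure. For each remaining component, $r$ and $r'$ are pointwise limits of averages over shrinking balls. By \eqref{eq:basic} and \eqref{eq:tails}, the averages also converge to $r$ in $\|\cdot\|$. Fatou's lemma therefore extends \eqref{eq:bern} to linear combinations of these densities. We take $P$ large enough that $\beta\le1$.

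\emph{Step 1: the density $p$ near a component.} Fix such a component $\pi$ and translate so that $V=0$. The convex function $\log\E_\pi e^{yX_1-X_1^2/2}$ lies between $-C$ and $C+y^2/40$, by Jensen's inequality and \eqref{eq:tails}. Its derivative is $g_\pi(y)=y+r'(y)/r(y)$. Difference quotients with step $|y|+1$ give
\begin{equation}\label{eq:gpi}
|g_\pi(y)-V|\le C+|y-V|/10 .
\end{equation}
Let $\ell=r'/r$ and $\omega=r/(\sqrt p\,\|r\|)$, so that $\int\omega^2=1$ and $\omega'=\omega(\ell+L'/2)$. The function $\omega$ has Gaussian decay, so $\int(\omega^2L')'=0$. Together with \eqref{eq:bern} and $L''\le1$, this gives
\[
\int\omega^2\ell^2=\int\omega^2(\ell+L')^2+\int\omega^2L''\le\frac\beta2+1 .
\]
By \eqref{eq:gpi} and \eqref{eq:bern}, it follows that $\int\omega^2y^2$, $\int\omega^2L'^2$ and $\int\omega'^2$ are at most $C$. So there is an interval $I\subset[-C,C]$ of length $c$ on which $c\le\omega\le C$, and $I$ contains a point where $|L'|\le C$. Using \eqref{eq:tails} and $L''\le1$ once more,
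\begin{equation}\label{eq:well}
1/p\ge c\|r\|^2\ \text{ on }I,\qquad 1/p(y)\le C\|r\|^2e^{0.6y^2}\ \text{ on }\R .
\end{equation}
Let $s$ satisfy \eqref{eq:bern}. Since $rs'-r's=r(s'+L's)-s(r'+L'r)$, Cauchy--Schwarz gives $\int|rs'-r's|/p\le\sqrt{2\beta}\,\|r\|\|s\|$. Hence
\begin{equation}\label{eq:wronsk}
\int_I|rs'-r's|\le C\sqrt\beta\,\|s\|/\|r\| .
\end{equation}

\emph{Step 2: distant means.} Let $\bar\pi\ne\pi$ be a second such component, and put $\Delta=|\bar V-V|$. By symmetry assume $\|\bar r\|\le\|r\|$. By \eqref{eq:gpi} there is an absolute $\Delta_0$ such that $\Delta\ge\Delta_0$ implies $|g_{\bar\pi}-g_\pi|\ge1$ on $I$. In that case, on $I$,
\[
|r\bar r'-r'\bar r|=r\bar r\,|g_{\bar\pi}-g_\pi|\ge c\,e^{-(\Delta+C)^2/2}.
\]
Then \eqref{eq:wronsk} and Lemma~\ref{lem:mult} give $e^{-(\Delta+C)^2}\le CPe^{-P/8}$. So $\Delta\ge\sqrt P/3$ for $P$ large. It remains to exclude $\Delta<\Delta_0$, which we assume from now on.

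\emph{Step 3: stability.} Let $d^2=D(\bar r\|r)$. By convexity of relative entropy and \eqref{eq:tails}, $d\le C$. Equality in \eqref{eq:split} reads
\begin{equation}\label{eq:d}
D(\bar\pi_0\|\pi_0)+\E_{\bar\pi}B=d^2 .
\end{equation}
A component is determined by its $X_0$-marginal, so $d>0$. Let $F,\bar F$ be the distribution functions of $X_1$ under $\pi,\bar\pi$. We claim that
\begin{equation}\label{eq:stab}
\int|\bar F(a)-F(a)|\,e^{10a^2}da\le Cd .
\end{equation}
Use the coordinate $\xi=(x-x^\ast)/\tau$ centered for $\pi$. Since $D(\bar\pi_0\|\pi_0)\le C$ and both components are localized, the center of $\bar\pi$ lies in $|\xi|\le C$. Thus $|f|,|\bar f|\le C+K|\xi|$. Put $v(\xi)=e^{11K^2\xi^2}$. A maximal coupling of $\pi_0$ and $\bar\pi_0$ bounds the left side of \eqref{eq:stab} by
\begin{equation}\label{eq:two}
C\int|\bar\pi_0-\pi_0|\,v+C\int\min(\pi_0,\bar\pi_0)\,|\bar f-f|\,v .
\end{equation}
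We have $\int(\sqrt{\bar\pi_0}-\sqrt{\pi_0})^2\le d^2$ and $\int(\pi_0+\bar\pi_0)v^2\le C$. So the first term is at most $Cd$.

For the second term we need two estimates. The inequalities $B(\xi\pm\lambda,a)\ge0$ and the convexity of $u$ give, for $\lambda>0$,
\begin{equation}\label{eq:dist}
|a-f(\xi)|\le B(\xi,a)/\lambda+f(\xi+\lambda)-f(\xi-\lambda).
\end{equation}
Next, for real $\lambda$, apply \eqref{eq:split} to the law of $(\xi,f(\xi+\lambda))$ with $\xi\sim\pi_0$. This law moves the mean of $Y$ by $b=\E_\pi[f(\xi+\lambda)-f(\xi)]$. By \eqref{eq:tails}, $\log\E_\pi e^{tY}\le Ct^2$ for all $t$. So \eqref{eq:DV} and \eqref{eq:shiftB} give $cb^2\le\lambda b$. Hence, for $\lambda>0$,
\begin{equation}\label{eq:lip}
\E_\pi[f(\xi+\lambda)-f(\xi-\lambda)]\le C\lambda .
\end{equation}
On the shell $n\le|\xi|<n+1$, bound $v$ by $v_n=v(n+1)$, and use \eqref{eq:dist} with $a=\bar f(\xi)$ and $\lambda=dv_n$. By \eqref{eq:d}, the terms containing $B$ contribute at most $\E_{\bar\pi}B/d\le d$ in total. For $n=0$, the remaining term is at most $Cd$ by \eqref{eq:lip}. For $n\ge1$ it is at most
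\[
v_ne^{-Mn^2}\int_{-n-1}^{n+1}\big(f(\xi+\lambda)-f(\xi-\lambda)\big)d\xi\le Cv_ne^{-Mn^2}\lambda(n+1+\lambda)\le Cd\,(n+1)v_n^3e^{-Mn^2}.
\]
These bounds sum to at most $Cd$ because $M=100K^2$. This proves \eqref{eq:stab}.

\emph{Step 4: contradiction.} Let $s=(\bar r-r)/d=(\bar F-F)\ast\varphi'/d$. By \eqref{eq:tails} and \eqref{eq:stab}, $r$ and $s$ are entire functions satisfying
\[
|r(y+\mathrm iy')|+|s(y+\mathrm iy')|\le Ce^{y'^2-0.45y^2}.
\]
On the real line $r(y)\ge ce^{-y^2/2}$ and $\int s=0$. Moreover $\int s^2/r\ge1$, since relative entropy is at most the $\chi^2$-divergence.

By Montel's theorem and dominated convergence, the pairs $(r,s)$ with these properties form a compact set under locally uniform convergence. For no such pair can $rs'-r's$ vanish on an interval. Indeed, $s$ would then be a multiple of $r$, and $\int s=0$ would force $s=0$. The possible intervals $I$ also form a compact set. Therefore $\int_I|rs'-r's|\ge c$ for an absolute constant $c$.

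On the other hand, \eqref{eq:well} gives $\|s\|\le C\|r\|$. So \eqref{eq:wronsk} yields $\beta\ge c$, which contradicts Lemma~\ref{lem:mult} for $P$ large. \qed

\end{document}
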